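# Two backward draws always suffice: horizon-free inequalities for the PaRIS smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PaRIS algorithm of Olsson and Westerborn replaces each row of the backward transition matrices of a particle filter by $\tilde N$ random draws. It is known to be stable for $\tilde N\ge2$ when the model mixes and the functional is additive. We show that neither condition is needed. For arbitrary stochastic matrices, any number $N$ of particles, any horizon and any function of the whole path, PaRIS obeys variance and Bernstein bounds like those of $(\tilde N-1)/p$ independent backward trajectories. Here $p$ is the largest marginal smoothing weight. The least favourable model is identified exactly as a Poisson Galton–Watson process. It follows that two draws keep on average at least $0.7968/p$ particles of each generation in the support, and the constant is optimal. A matrix version shows that $O(\varepsilon^{-2}\log N)$ draws per row approximate a product of doubly stochastic matrices within $\varepsilon$ in operator norm, however many factors it has.

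## 1. Introduction

This paper concerns the error that backward sampling introduces into particle smoothers for general hidden Markov models (HMMs). In such a model a Markov chain $\{X_t\}$ is seen only through observations $\{Y_t\}$. Smoothing means computing expectations under the law $\phi_{0:t|t}$ of $X_{0:t}$ given $Y_{0:t}$.

A particle filter with $N$ particles induces a Markov chain running backward through the particles, whose path law $\Pi$ approximates $\phi_{0:t|t}$. *Forward-filtering backward-smoothing* (FFBSm) integrates against $\Pi$ exactly, at a cost of order $N^2$ per time step. *Forward-filtering backward-simulation* (FFBSi) draws independent paths from $\Pi$, and must wait for the last observation.

The *particle-based, rapid incremental smoother* (PaRIS) [17] works online. It draws $\tilde N$ backward indices for each new particle and integrates against the resulting sparse chain. Olsson and Westerborn found a phase transition: one draw leads to degeneracy, while two do not. Their proof lets $N\to\infty$, treats additive functionals, and requires a transition density bounded above and away from zero. The last condition fails in both of their numerical examples. We determine what the phase transition actually depends on.

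### 1.1. Previous work

FFBSm and FFBSi are studied in [9, 11, 13]. For PaRIS, [17] proves a central limit theorem and, under strong mixing, bounds the asymptotic variance linearly in $t$. It also reports from simulations that two draws keep more than half of the particles in the support.

The closest later work is that of Dau and Chopin [8]. They prove a non-asymptotic stability bound for additive functionals under strong mixing, for a class of backward kernels that includes the MCMC kernels of [4]. They also prove an exponential inequality for general path functionals, with constants depending on the horizon. Further variants are analysed in [6, 12, 15]. Every published long-time stability bound for PaRIS that we know of uses mixing.

When all backward probabilities equal $1/N$, the graph of draws is the pedigree of a randomly mating population. In that case Chang [7] found that about $79.68\%$ of a remote generation have living descendants, and Derrida, Manrubia and Zanette [10] described the ancestral weights by a branching equation.

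For products of independent random matrices, general concentration bounds deteriorate with the number of factors [14]. Sparsifiers that avoid this loss exist [1], but their construction examines the whole matrix.

### 1.2. Our approach

Let $p$ be the largest one-time marginal weight of $\Pi$, and put
$$M=(\tilde N-1)/p .$$
We prove that PaRIS behaves like $M$ independent FFBSi trajectories. If the weights are even, then $M=N$ for two draws and $M=0$ for one. With no assumption on the model, $N$ or $t$, we obtain

- a variance bound for all path functionals that is exact in the worst case, and correct within a factor of two for every non-degenerate model;
- a comparison of exponential moments with those of an independent sample;
- an extremal theorem showing that the randomly mating population is the worst case, with a sharp bound on the support as a consequence;
- a matrix Bernstein inequality free of the horizon.

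The proofs do not sum errors over time. Sampling a row creates noise, but averaging two draws lowers a convex potential of the functional. Both effects are governed by the same local variance, so they can be cancelled row by row. The use of such a potential follows Burkholder's method [5]. The variance argument uses the law of total variance in the spirit of [3].

All our inequalities are conditional on the particles. They control the difference between PaRIS and FFBSm, and leave the error of the forward filter untouched.

### 1.3. Outline

Section 2 fixes the notation and Section 3 states the results. Section 4 contains examples that establish sharpness and bound $p$. Section 5 concludes. Proofs are in Appendix A, and the results quoted in them are in Appendix B.

## 2. Preliminaries

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$ and $a_{m:n}=(a_m,\dots,a_n)$. For a probability measure $\mu$, the mean and variance of $f$ are $\mu f$ and $\operatorname{Var}_\mu f$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

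### 2.2. Hidden Markov models

The state chain takes values in a measurable space $\mathsf X$ and has transition density $q$. The observations are fixed, as is a horizon $t\ge1$. The marginal of $X_s$ under $\phi_{0:t|t}$ is denoted by $\phi_{s|t}$.

### 2.3. Particle-based smoothing in HMMs

Let $\{(\xi_s^i,\omega_s^i)\}_{i\in[N]}$, $0\le s\le t$, be particles whose weights sum to one in each generation. They may come from any algorithm that does not use the backward draws introduced below. The backward matrices are
$$\Lambda_s(i,j)=\frac{\omega_s^j\,q(\xi_s^j,\xi_{s+1}^i)}{\sum_\ell\omega_s^\ell\,q(\xi_s^\ell,\xi_{s+1}^i)},\qquad 0\le s<t, \tag{2.1}$$
where the denominators are assumed positive. With $\pi_t(i)=\omega_t^i$, define
$$\Pi(i_{0:t})=\pi_t(i_t)\prod_{s=0}^{t-1}\Lambda_s(i_{s+1},i_s). \tag{2.2}$$

We identify a function $h(x_{0:t})$ with the function $h(\xi_0^{i_0},\dots,\xi_t^{i_t})$ of the indices. The FFBSm estimate is $\Pi h$. FFBSi with $n$ trajectories has conditional mean $\Pi h$ and conditional variance $\operatorname{Var}_\Pi(h)/n$.

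Let $\pi_s$ be the law of $i_s$ under $\Pi$. A pair $v=(s,i)$ with $1\le s\le t$ is called a *vertex*, and its weight is $\pi(v)=\pi_s(i)$. We set
$$p=\max_v\pi(v).$$

## 3. Main results

The special form (2.1) plays no role in the theorems of this section. **The probability vector $\pi_t$ and the stochastic matrices $\Lambda_s$ are arbitrary.** The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to the backward draws only.

### 3.1. PaRIS as a measure on path space

Draw independent indices $J_{s+1}^{(i,k)}\sim\Lambda_s(i,\cdot)$ for $0\le s<t$, $i\in[N]$ and $k\in[\tilde N]$. Put
$$\hat\Lambda_s(i,\cdot)=\tilde N^{-1}\sum_{k=1}^{\tilde N}\delta_{J_{s+1}^{(i,k)}} .$$
Define $\hat\Pi$ by (2.2) with $\hat\Lambda_s$ in place of $\Lambda_s$, and let $\hat\pi_s$ be its marginals. Each path uses one row of each matrix, so independence gives $\mathbb E\hat\Pi=\Pi$.

Many integrals against $\hat\Pi$ can be computed online. Suppose that
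$$h(x_{0:t})=B_{t-1}(x_{t-1},x_t)\cdots B_0(x_0,x_1)\,b_0(x_0)$$
for matrices $B_s$ and a vector $b_0$. Set $\tau_0^i=b_0(\xi_0^i)$ and
$$\tau_{s+1}^i=\sum_j\hat\Lambda_s(i,j)\,B_s(\xi_s^j,\xi_{s+1}^i)\,\tau_s^j. \tag{3.1}$$
The sum has at most $\tilde N$ nonzero terms, and expanding it gives $\hat\Pi h=\sum_i\omega_t^i\tau_t^i$.

The choice $B_s=\begin{pmatrix}1&\tilde h_s\\0&1\end{pmatrix}$, $b_0=(0,1)^{\mathsf T}$ is the PaRIS algorithm for $\sum_s\tilde h_s(x_s,x_{s+1})$. Other choices give powers and characteristic functions of additive functionals. They also give the indicator of any event recognised by a finite automaton, such as a barrier crossing or the occurrence of a pattern. A general functional can be treated afterwards from the stored indices.

### 3.2. Theoretical results

Recall that $M=(\tilde N-1)/p$.

#### 3.2.1. Variance bounds

**Theorem 1.** *For all $\tilde N\ge1$ and all $h:[N]^{t+1}\to\mathbb R$,*
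$$\operatorname{Var}(\hat\Pi h)\le\frac{\operatorname{Var}_\Pi h}{1+M}. \tag{3.2}$$
*Conversely, if no row of the $\Lambda_s$ is a point mass, then some additive $h$ satisfies*
$$\operatorname{Var}(\hat\Pi h)\ge\frac p{\tilde N}\operatorname{Var}_\Pi h>0.$$

Averaging over the particles, the mean squared error of PaRIS is that of FFBSm plus the mean of $\operatorname{Var}(\hat\Pi h)$. Any such bound for FFBSm therefore transfers to PaRIS, with an additional term controlled by (3.2).

For additive functionals there is an exact formula, in which the maximum $p$ is replaced by averages of weights. Let $h=\sum_{s<t}\tilde h_s(i_s,i_{s+1})$, let $T_0=0$, and put
$$T_{s+1}(i)=\sum_j\Lambda_s(i,j)\{T_s(j)+\tilde h_s(j,i)\}.$$
For $u=(s+1,i)$, let $\sigma_h^2(u)$ be the variance of the term in braces when $j\sim\Lambda_s(i,\cdot)$. The indicator $\mathbf 1_v$ of passing through a vertex $v$ is additive. On the vertices of positive weight we may therefore define
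$$\Gamma(v,u)=\pi(u)\,\sigma^2_{\mathbf 1_v}(u)/\pi(v).$$

**Proposition 2.** *The matrix $\Gamma$ is substochastic, and $\Gamma(v,\cdot)$ charges only generations later than that of $v$. For additive $h$ we have $\sum_u\pi(u)\sigma_h^2(u)\le\operatorname{Var}_\Pi h$ and*
$$\operatorname{Var}(\hat\Pi h)=\sum_u\pi(u)\,\sigma_h^2(u)\sum_{k\ge0}\tilde N^{-k-1}(\Gamma^k\pi)(u).$$

The same geometric factors appear in the asymptotic variance of [17]. The proposition shows that they are present for every $N$.

#### 3.2.2. Exponential inequalities

**Theorem 3.** *Let $\tilde N\ge2$, $n>0$ and $f:[N]^{t+1}\to\mathbb R$. If $n\,e^{f}\le M$ everywhere, then*
$$\mathbb E\exp(n\,\hat\Pi f)\le\exp\{n\,\Pi(e^f-1)\}. \tag{3.3}$$

The right side is the exponential moment of the sum of $f$ over a Poisson$(n)$ number of independent FFBSi trajectories. Some restriction on $f$ is necessary; see Section 4.1.

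**Corollary 4.** *Let $\tilde N\ge2$.*

*(i) For every $h$, with $\sigma^2=\operatorname{Var}_\Pi h$, and all $b,x,y>0$,*
$$\mathbb P(\hat\Pi h-\Pi h\ge x+y)\le\exp\Big(-\frac{Mx^2}{2\sigma^2+4bx}\Big)+\frac{\Pi(h-\Pi h-b)_+}{y}.$$
*If $h-\Pi h\le b$, the last term can be dropped and $y$ taken equal to zero.*

*(ii) Let $p'>0$, and let $\beta$ be the $\Pi$-probability of visiting a vertex of weight larger than $p'$. If $0\le h\le1$ and $x>0$, then*
$$\mathbb P(|\hat\Pi h-\Pi h|\ge\beta+x)\le2\exp\Big(-\frac{(\tilde N-1)x^2}{2p'}\Big).$$

Part (ii) shows that heavy particles matter only to the extent that trajectories visit them.

#### 3.2.3. The least favourable model and the support

Let $\{Z_n\}$ be a Galton–Watson process with $Z_0=1$ and Poisson$(\tilde N)$ offspring. Put $W=\lim_n Z_n/\tilde N^n$ and $L(u)=\mathbb Ee^{-uW}$. Let $\eta$ be the extinction probability, so that $1-\eta=0.7968\ldots$ when $\tilde N=2$.

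**Theorem 5.** *Let $\tilde N\ge2$. For every $f:[N]^{t+1}\to[0,\infty)$,*
$$\mathbb E\exp(-\hat\Pi f/p)\le\exp\{\Pi(\log L(f))/p\}. \tag{3.4}$$
*There is no $u>0$ at which $L(u)$ can be replaced by a smaller number.*

Let $S_s=\#\{i:\hat\pi_s(i)>0\}$ be the number of particles of generation $s$ in the support of the estimator.

**Corollary 6.** *Let $\tilde N\ge2$. Every set $A$ of paths satisfies*
$$\mathbb P(\hat\Pi(A)=0)\le\eta^{\Pi(A)/p}.$$
*With $\mu=(1-\eta)/p$, for all $1\le s\le t$ and $0<\delta<1$,*
$$\mathbb ES_s\ge\mu,\qquad \mathbb P\big(S_s\le(1-\delta)\mu\big)\le e^{-\delta^2\mu/2}.$$
*The constant $1-\eta$ is optimal.*

This proves the stability of the support that was observed numerically in [17]. It also shows that Chang's proportion is a universal lower bound. If individuals choose their two parents independently according to any sequence of doubly stochastic matrices, then on average at least $79.68\%$ of each past generation have living descendants.

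#### 3.2.4. Matrix-valued functionals

**Theorem 7.** *Let $\tilde N\ge2$, and let $G$ map paths to symmetric $d\times d$ matrices. Suppose that $\Pi G=0$, $\|G\|\le b$ and $\|\Pi(G^2)\|\le\sigma^2$. Then for all $x>0$,*
$$\mathbb P\big(\lambda_{\max}(\hat\Pi G)\ge x\big)\le d\exp\Big(-\frac{Mx^2}{40\sigma^2+80bx}\Big).$$

**Corollary 8.** *If the $\Lambda_s$ are doubly stochastic and $\tilde N\ge2$, then for every $t$ and $x>0$,*
$$\mathbb P\big(\|\hat\Lambda_{t-1}\cdots\hat\Lambda_0-\Lambda_{t-1}\cdots\Lambda_0\|\ge x\big)\le2N\exp\Big(-\frac{(\tilde N-1)x^2}{40+160x}\Big).$$

Each factor is sampled without knowledge of the others, and no spectral gap is assumed. The factors $\hat\Lambda_s$ need not be contractions.

#### 3.2.5. Computational complexity

Exact backward draws can be expensive [8]. It is enough for the second draw to be independent of the first with positive probability.

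**Assumption 1.** The rows $\hat\Lambda_s(i,\cdot)$ are independent, and there is an $\alpha\in(0,1]$ such that the law of each row is a mixture of the following kind. With weight $\alpha$, the row is the average of two independent draws from $\Lambda_s(i,\cdot)$. With weight $1-\alpha$, it is some random probability vector with mean $\Lambda_s(i,\cdot)$.

**Theorem 9.** *Under Assumption 1, the bound (3.2), Theorem 3 and Corollary 4(i) hold with $M=\alpha/(3p)$.*

To apply this, suppose that $q\le\bar\varepsilon$ and put
$$\alpha_*=\min_{s,i}\ \bar\varepsilon^{-1}\sum_j\omega_s^j\,q(\xi_s^j,\xi_{s+1}^i). \tag{3.5}$$
This is the smallest acceptance probability of accept–reject backward sampling.

In the bootstrap filter with multinomial resampling, the ancestor indices are, given the particles, independent draws from the rows of (2.1) [8, Section 2.4]. Apply to each ancestor one independent Metropolis step with proposal $\omega_s$, and average the two indices, as in [4, 8]. From any starting index, this step moves to $j$ with probability at least
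$$\omega_s^j\,q(\xi_s^j,\xi_{s+1}^i)/\bar\varepsilon\ge\alpha_*\Lambda_s(i,j).$$
It also leaves $\Lambda_s(i,\cdot)$ invariant. Hence Assumption 1 holds with $\alpha=\alpha_*$, at a cost of two density evaluations per particle.

## 4. Examples

### 4.1. The uniform chain

Let $\pi_t$ and all rows be uniform on $[N]$, so that $p=1/N$.

**Variance.** Draw two paths independently from $\hat\Pi$, and let $x_s=\mathbb E\sum_i\hat\pi_s(i)^2$ be the probability that they meet at time $s$. Paths at the same vertex use the same draw with probability $1/\tilde N$. Otherwise their next indices are independent and uniform. Therefore
$$x_t=\frac1N,\qquad x_{s-1}=\frac1N+rx_s,\qquad r=\frac{1-1/N}{\tilde N}.$$
For a nonconstant $h$ depending only on $i_0$, identity (A.4) below gives
$$\frac{\operatorname{Var}(\hat\Pi h)}{\operatorname{Var}_\Pi h}=\frac{x_1}{\tilde N}=\frac{1-r^t}{1+M}.$$
So (3.2) is attained as $t\to\infty$, for every $N\ge2$ and every $\tilde N$. For $\tilde N=1$, the whole algorithm is then no better than a single trajectory.

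**Support.** The quantity $N\tilde N^t\hat\pi_0(1)$ counts the chains of draws that lead from generation $t$ to particle $1$ of generation $0$. Each of the $N\tilde N$ draws of a generation hits a given particle with probability $1/N$.

Fix $t$ and explore the descendants of that particle. As $N\to\infty$, the offspring numbers become independent Poisson$(\tilde N)$ variables, and the probability of reaching some particle twice tends to zero. The count therefore converges in law to $Z_t$, and
$$\lim_{t\to\infty}\lim_{N\to\infty}\mathbb Ee^{-uN\hat\pi_0(1)}=L(u),\qquad \lim_{t\to\infty}\lim_{N\to\infty}\frac{\mathbb ES_1}N=1-\eta .$$
For $f=u\mathbf 1\{i_0=1\}$, the right side of (3.4) equals $L(u)$. This proves the optimality claims in Theorem 5 and Corollary 6.

**The restriction in Theorem 3.** Take $t=2$, and change $\Lambda_0$ so that every row gives mass $\varepsilon$ to the index $1$. Let $f=\log(1/\varepsilon)\mathbf 1\{i_0=1\}$. With probability $N^{-N\tilde N}\varepsilon^{\tilde N}$, all draws of generation $2$ choose particle $1$, and all draws of that particle choose index $1$. The left side of (3.3) is thus at least $N^{-N\tilde N}\varepsilon^{\tilde N-n}$, while the right side is at most $e^n$. For $n>\tilde N$, the inequality fails when $\varepsilon$ is small.

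### 4.2. The size of $p$ in hidden Markov models

**Exact filters.** If $\mathsf X$ is finite, take its points as the particles and the exact filter as the weights. Then $\Pi=\phi_{0:t|t}$ and $p=\max_{s\ge1,\,x}\phi_{s|t}(\{x\})$. Our inequalities bound the total error, for every transition matrix, including reducible and periodic ones.

**Cheap sampling implies stability.** Suppose that $q\le\bar\varepsilon$ and $\omega_s^j\le\kappa/N$. By (2.1) and (3.5), $\Lambda_s(i,j)\le\omega_s^j/\alpha_*$. Hence
$$p\le\frac{\kappa}{\alpha_*N}.$$
This needs no lower bound on $q$ and no assumption on the resampling scheme.

If also $q\ge\underline\varepsilon>0$, put $\varrho=1-\underline\varepsilon/\bar\varepsilon$. Then $\alpha_*\ge1-\varrho$ and $\Lambda_s(i,j)\ge(1-\varrho)\omega_s^j$. If the terms of an additive $h$ have oscillation at most one, their covariances under $\Pi$ at lag $k\ge1$ are at most $\varrho^{k-1}/4$. Theorem 1 gives, for all $N$, $t$ and $\tilde N\ge2$,
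$$\operatorname{Var}(\hat\Pi h)\le\frac{3\kappa}{4(\tilde N-1)(1-\varrho)^2}\,\frac tN .$$

**Accuracy of FFBSm implies stability.** Let $\mathbb P^\star$ be the law of the forward pass, and suppose that the $\phi_{s|t}$ are non-atomic. Assume that, for some integer $n$, the FFBSm marginals satisfy
$$\mathbb P^\star\big(\Pi(\xi_s^{i_s}\in A)\ge2\phi_{s|t}(A)+\lambda/n\big)\le Ce^{-\lambda}$$
for all $s$, all measurable $A$ and all $\lambda>0$. For each $s$, partition $\mathsf X$ into $n$ sets of $\phi_{s|t}$-mass $1/n$. The weight of a particle is at most the $\Pi$-mass of its cell, so a union bound gives
$$\mathbb P^\star\big(p\ge(2+\lambda)/n\big)\le Cnt\,e^{-\lambda}.$$
Thus, whenever the FFBSm marginals concentrate like a sample of size $n$, two draws give $M$ of order at least $n/\log(nt)$ with high probability.

## 5. Conclusions

The phase transition of PaRIS is a property of Markov chains in general. Mixing, the horizon and the form of the functional do not enter the comparison with independent sampling. What matters is the number of draws beyond the first, divided by the largest smoothing weight.

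Three limitations remain. The error of FFBSm itself must be bounded separately, and this does require assumptions on the model. In non-compact models with $N$ fixed, $p$ may approach one over very long records. Theorem 1 shows that this cannot be avoided for worst-case functionals, while Proposition 2 remains exact for each additive one. Finally, we do not cover algorithms in which the backward draws feed back into the forward pass, as they do in recursive parameter estimation.

## Appendix A. Proofs

### A.1. A prefatory lemma

Let $\Pi_s$ and $\hat\Pi_s$ be the laws of $i_{s:t}$ under $\Pi$ and $\hat\Pi$. Write a path $i_{s:t}$ as $(j,z)$, where $j=i_s$ and $z=i_{s+1:t}$. Let $\mathsf Z_i$ be the set of those $z$ with $i_{s+1}=i$. For $z\in\mathsf Z_i$, put
$$\Lambda_sf(z)=\sum_j\Lambda_s(i,j)f(j,z),$$
and define $\hat\Lambda_sf$ likewise. Then
$$\hat\Pi_t=\Pi_t,\qquad\Pi_sf=\Pi_{s+1}\Lambda_sf,\qquad\hat\Pi_sf=\hat\Pi_{s+1}\hat\Lambda_sf. \tag{A.1}$$
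Moreover, $\hat\Pi_{s+1}$ is independent of $\hat\Lambda_s$, and $\Pi_{s+1}(\mathsf Z_i)=\pi_{s+1}(i)\le p$. All inductions below run from $s=t$ down to $s=0$.

**Lemma 10.** *Let $I$ be an interval, and let $\psi:I\to\mathbb R$ satisfy $\psi(u)\ge u$. Suppose that the rows are independent and that, for every row $\lambda=\Lambda_s(i,\cdot)$, its estimate $\hat\lambda$, and every $g:[N]\to I$,*
$$\mathbb E\exp\{\psi(\hat\lambda g)\}\le\exp\{\lambda(\psi(g))\}. \tag{A.2}$$
*Then every $I$-valued $f$ satisfies*
$$\mathbb E\exp(\hat\Pi f/p)\le\exp\{\Pi(\psi(f))/p\}. \tag{A.3}$$
*Suppose also that $0\in I$ and $\psi(0)=0$. Then $p$ may be replaced by any $p'>0$, provided that $f$ vanishes on all paths visiting a vertex of weight larger than $p'$.*

*Proof.* We prove (A.3) for $(\hat\Pi_s,\Pi_s)$. The case $s=t$ follows from $\psi(u)\ge u$.

For the induction step, condition on $\hat\Lambda_s$ and apply the hypothesis to the $I$-valued function $\hat\Lambda_sf$. With $a_z=\Pi_{s+1}(z)/p$, independence of the rows gives
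$$\mathbb E\exp(\hat\Pi_sf/p)\le\prod_i\mathbb E\prod_{z\in\mathsf Z_i}\big[\exp\psi(\hat\Lambda_sf(z))\big]^{a_z}.$$
Since $\sum_{z\in\mathsf Z_i}a_z\le1$, Hölder's inequality and then (A.2) bound the right side by
$$\prod_z\big[\mathbb E\exp\psi(\hat\Lambda_sf(z))\big]^{a_z}\le\exp\Big\{\sum_za_z\,\Lambda_s(\psi(f))(z)\Big\}=\exp\{\Pi_s(\psi(f))/p\}.$$

For the last claim, run the induction over those $f$ that vanish whenever $\pi_u(i_u)>p'$ for some $u>s$. Then $\hat\Lambda_sf$ belongs to the corresponding class at time $s+1$. The factors with $\pi_{s+1}(i)>p'$ equal one on both sides, and Hölder's inequality applies to the others. ∎

### A.2. Proof of Theorem 1 and Proposition 2

Suppose, more generally, that the rows are independent and unbiased, with $\operatorname{Var}(\hat\lambda g)\le\theta\operatorname{Var}_\lambda g$ for some $\theta\in(0,1]$. Put
$$c=\frac{\theta p}{1-\theta+\theta p},\qquad\text{so that}\qquad c\in(0,1],\quad\theta\{c+(1-c)p\}=c.$$
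For PaRIS, $\theta=1/\tilde N$ and $c=1/(1+M)$. We show by induction that $\operatorname{Var}(\hat\Pi_sf)\le c\operatorname{Var}_{\Pi_s}f$, or equivalently
$$\mathbb E(\hat\Pi_sf)^2\le(1-c)(\Pi_sf)^2+c\,\Pi_s(f^2).$$
This is trivial for $s=t$.

Let $\Delta(j,z)=f(j,z)-\Lambda_sf(z)$ and $G_i(j)=\sum_{z\in\mathsf Z_i}\hat\Pi_{s+1}(z)\Delta(j,z)$. By (A.1),
$$\hat\Pi_sf=\hat\Pi_{s+1}\Lambda_sf+\sum_i\sum_j\hat\Lambda_s(i,j)G_i(j).$$
Given $\hat\Pi_{s+1}$, the terms indexed by $i$ are independent and centred. Hence
$$\operatorname{Var}(\hat\Pi_sf)\le\operatorname{Var}(\hat\Pi_{s+1}\Lambda_sf)+\theta\sum_{i,j}\Lambda_s(i,j)\,\mathbb EG_i(j)^2,$$
with equality for PaRIS. Apply the induction hypothesis to $\mathbf 1_{\mathsf Z_i}\Delta(j,\cdot)$, and use the Cauchy–Schwarz inequality on its mean. This gives
$$\mathbb EG_i(j)^2\le\{(1-c)p+c\}\sum_{z\in\mathsf Z_i}\Pi_{s+1}(z)\Delta(j,z)^2.$$
Consequently
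$$\operatorname{Var}(\hat\Pi_sf)\le c\operatorname{Var}_{\Pi_{s+1}}(\Lambda_sf)+c\,\Pi_s(\Delta^2)=c\operatorname{Var}_{\Pi_s}f,$$
which proves (3.2).

For the converse, let $(s+1,i)$ have weight $p$. Choose $g$ with mean zero and variance one under $\Lambda_s(i,\cdot)$, and put $h=\mathbf 1\{i_{s+1}=i\}\,g(i_s)$. Then $\operatorname{Var}_\Pi h=p$, whereas
$$\operatorname{Var}(\hat\Pi h)=\mathbb E[\hat\pi_{s+1}(i)^2]/\tilde N\ge p^2/\tilde N.$$

For Proposition 2, use the equality above with $f=\Lambda_{s-1}\cdots\Lambda_0h$. For $z\in\mathsf Z_i$, we have $\Delta(j,z)=T_s(j)+\tilde h_s(j,i)-T_{s+1}(i)$. Summing over $s$ yields
$$\operatorname{Var}(\hat\Pi h)=\tilde N^{-1}\sum_u\mathbb E[\hat\pi(u)^2]\,\sigma_h^2(u). \tag{A.4}$$
The law of total variance similarly gives $\sum_u\pi(u)\sigma_h^2(u)\le\operatorname{Var}_\Pi h$.

Now take $h=\mathbf 1_v$. Then $\sigma_h^2(u)=0$ unless $u$ lies in a later generation than $v$, and $\sum_u\Gamma(v,u)\le1-\pi(v)$. By (A.4), the function $m(v)=\mathbb E[\hat\pi(v)^2]/\pi(v)$ solves $m=\pi+\tilde N^{-1}\Gamma m$. Since $\Gamma$ is nilpotent, $m=\sum_k\tilde N^{-k}\Gamma^k\pi$. Substitute this into (A.4). ∎

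### A.3. Proof of Theorem 3 and Corollary 4

Put $m=np$, and take
$$\psi(u)=m(e^{u/m}-1),\qquad I=\{u:me^{u/m}\le\tilde N-1\}.$$
To check (A.2), let $J_1,\dots,J_{\tilde N}$ be the draws from $\lambda$, and set $V_k=me^{g(J_k)/m}\in(0,\tilde N-1]$. Then
$$\exp\psi(\hat\lambda g)=e^{-m}F(V_1,\dots,V_{\tilde N}),\qquad F(v)=e^{y},\quad y=(v_1\cdots v_{\tilde N})^{1/\tilde N}.$$
On $(0,\tilde N-1]^{\tilde N}$,
$$\frac{\partial^2F}{\partial v_k^2}=\frac{y\,e^y}{\tilde N^2v_k^2}\,\{y-(\tilde N-1)\}\le0 .$$
The $V_k$ are independent, so Jensen's inequality can be applied to one coordinate at a time. It gives $\mathbb EF(V_1,\dots,V_{\tilde N})\le\exp(\mathbb EV_1)$, which is (A.2). The condition $ne^f\le M$ says that $mf$ takes values in $I$. Lemma 10 applied to $mf$ is (3.3).

For Corollary 4(i), let $h'=\min(h-\Pi h,b)$. Then $\Pi h'\le0$ and $\Pi(h'^2)\le\sigma^2$. For $u>0$, apply (3.3) with $f=uh'$ and $n=Me^{-ub}$. Since $e^w-1\le w+\frac12w^2e^{w_+}$,
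$$\log\mathbb E\exp(nu\,\hat\Pi h')\le Mu^2\sigma^2/2 .$$
Markov's inequality and $e^{-ub}\ge1-ub$ give
$$\mathbb P(\hat\Pi h'\ge x)\le\exp\big[-M\{ux-u^2(bx+\sigma^2/2)\}\big].$$
Choose $u=x/(\sigma^2+2bx)$. The remainder $\hat\Pi(h-\Pi h-b)_+$ is nonnegative and has mean $\Pi(h-\Pi h-b)_+$, so Markov's inequality completes the proof of (i).

For (ii), let $g$ equal $h$ on the paths that avoid vertices of weight larger than $p'$, and zero elsewhere. Use the last part of Lemma 10 with the same $\psi$ and $m=\tilde N-1$. With $M'=(\tilde N-1)/p'$ and $u>0$, it gives
$$\mathbb E\exp(-M'u\,\hat\Pi g)\le\exp\{M'\,\Pi(e^{-ug}-1)\}\le\exp\{M'(-u\,\Pi g+u^2/2)\}.$$
Taking $u=x$ shows that $\mathbb P(\hat\Pi g\le\Pi g-x)\le e^{-M'x^2/2}$. As $\hat\Pi h\ge\hat\Pi g$ and $\Pi g\ge\Pi h-\beta$, this bounds the lower deviation. The upper deviation follows by considering $1-h$. ∎

### A.4. Proof of Theorem 5 and Corollary 6

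By Fact B.1, $L$ decreases strictly from $[0,\infty)$ onto $(\eta,1]$. Define
$$C(v_1,\dots,v_{\tilde N})=L\Big(\sum_kL^{-1}(v_k)\Big),\qquad v_k\in(\eta,1].$$
This function is concave in each coordinate. The following argument is familiar from Archimedean copulas [16]. The derivative of $C$ in $v_k$ is $L'(a+w)/L'(a)$, where $a=L^{-1}(v_k)$ and $w\ge0$ is the sum of the other terms. The function $-L'(a)=\mathbb E[We^{-aW}]$ is log-convex. The ratio is therefore nondecreasing in $a$, and hence nonincreasing in $v_k$.

Let $U_1,\dots,U_{\tilde N}$ be i.i.d., nonnegative and finitely supported. Put $V_k=L(U_k/\tilde N)$ and $\bar v=\mathbb EV_1$. Coordinatewise Jensen and two applications of (B.1) give
$$\mathbb EL\Big(\tilde N^{-1}\sum_kU_k\Big)=\mathbb EC(V_1,\dots,V_{\tilde N})\le L\big(\tilde NL^{-1}(\bar v)\big)=e^{\tilde N(\bar v-1)}=\exp\{\mathbb E\log L(U_1)\}.$$
This is (A.2) for $\psi(u)=\log L(-u)$ on $I=(-\infty,0]$. Also $\psi(u)\ge u$, by Jensen's inequality and $\mathbb EW=1$. Lemma 10 proves (3.4). Optimality was shown in Section 4.1.

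For the corollary, take $f=u\mathbf 1_A$ and let $u\to\infty$. This gives $\mathbb P(\hat\Pi(A)=0)\le\eta^{\Pi(A)/p}$.

Next, let $B\subset[N]$ contain each index with probability $\delta$, independently of everything else. Put $a_i=\pi_s(i)/p\le1$. Concavity gives $1-\eta^{a_i}\ge(1-\eta)a_i$, and so
$$\mathbb E(1-\delta)^{S_s}=\mathbb P(\hat\pi_s(B)=0)\le\prod_i\{1-\delta(1-\eta^{a_i})\}\le e^{-\delta\mu}.$$
Jensen's inequality and $\delta\downarrow0$ give $\mathbb ES_s\ge\mu$. Markov's inequality gives
$$\mathbb P(S_s\le(1-\delta)\mu)\le\{e^{-\delta}(1-\delta)^{-(1-\delta)}\}^\mu\le e^{-\delta^2\mu/2}.\qquad∎$$

### A.5. Proof of Theorem 7 and Corollary 8

For symmetric $H$ with $\|H\|\le1/5$, put
$$R_H=(\mathrm{Id}-H)^{-1},\qquad\psi(H)=R_H-\mathrm{Id}.$$
The spectrum of $R_H$ lies in $[5/6,5/4]$, and $H\preceq\psi(H)\preceq H+\frac54H^2$.

*Step 1: one row, two draws.* Let $H_1,H_2$ be i.i.d. matrices of this kind with mean $\bar H$. Put $\hat H=(H_1+H_2)/2$, $R=R_{\bar H}$ and
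$$V=R\;\mathbb E[(H_1-\bar H)^2]\;R .$$
With $D=H-\bar H$, the resolvent identity gives
$$R_H-R=RDR_H=R_HDR=RDR+RDR_HDR .$$
In particular, $(R_H-R)^2=RDR_H^2DR$. Since $\mathbb E(\hat H-\bar H)^2=\frac12\mathbb E(H_1-\bar H)^2$, we obtain
$$\mathbb E\psi(H_1)-\psi(\bar H)\succeq\tfrac56V,\qquad\mathbb E\psi(\hat H)-\psi(\bar H)\preceq\tfrac58V .$$
Therefore
$$\mathbb E\psi(\hat H)\preceq\mathbb E\psi(H_1)-\tfrac5{24}V,\qquad\mathbb E\{\psi(\hat H)-\psi(\bar H)\}^2\preceq\tfrac{25}{32}V. \tag{A.5}$$

*Step 2: the case $\tilde N=2$.* Put $n=1/(4p)$. We claim that, for every symmetric $B$ and every function $H$ of the path with $\|H\|\le1/5$,
$$\mathbb E\operatorname{tr}\exp(B+n\hat\Pi_sH)\le\operatorname{tr}\exp\{B+n\,\Pi_s(\psi(H))\}. \tag{A.6}$$
For $s=t$, this follows from $H\preceq\psi(H)$.

In the induction step, conditioning on $\hat\Lambda_s$ bounds the left side by $\mathbb E\operatorname{tr}\exp(B+\sum_iY_i)$, where
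$$Y_i=\sum_{z\in\mathsf Z_i}a_z\,\psi(\hat\Lambda_sH(z)),\qquad a_z=n\,\Pi_{s+1}(z),\qquad\sum_{z\in\mathsf Z_i}a_z\le\tfrac14 .$$
The $Y_i$ are independent, and $\|Y_i-\mathbb EY_i\|\le1$. By Fact B.2, the expectation is at most
$$\operatorname{tr}\exp\Big(B+\sum_i\big\{\mathbb EY_i+\mathbb E(Y_i-\mathbb EY_i)^2\big\}\Big).$$

Let $V_z$ be the matrix $V$ of Step 1 for the random matrix $H(J,z)$, where $z\in\mathsf Z_i$ and $J\sim\Lambda_s(i,\cdot)$. The first part of (A.5) gives
$$\mathbb EY_i\preceq\sum_{z\in\mathsf Z_i}a_z\big\{\Lambda_s(\psi(H))(z)-\tfrac5{24}V_z\big\}.$$
Let $Y_i^0=\sum_{z\in\mathsf Z_i}a_z\psi(\Lambda_sH(z))$. Operator convexity of the square and the second part of (A.5) give
$$\mathbb E(Y_i-\mathbb EY_i)^2\preceq\mathbb E(Y_i-Y_i^0)^2\preceq\tfrac14\cdot\tfrac{25}{32}\sum_{z\in\mathsf Z_i}a_zV_z .$$
Since $25/128<5/24$, the terms in $V_z$ can be discarded. This proves (A.6).

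*Step 3: general $\tilde N$.* Let $r=\lfloor\tilde N/2\rfloor$. For $\ell\in[r]$, form $\hat\Pi^{(\ell)}$ from draws $2\ell-1$ and $2\ell$ of each row. These are independent two-draw measures.

Given all the matrices $\hat\Lambda_s$, the draws of different rows remain independent, and those within a row are exchangeable. Each path uses one row of each matrix, so the conditional mean of $\hat\Pi^{(\ell)}$ is $\hat\Pi$. Convexity of the trace exponential, followed by $r$ conditional applications of (A.6), yields
$$\mathbb E\operatorname{tr}\exp(rn\,\hat\Pi H)\le\mathbb E\operatorname{tr}\exp\Big(n\sum_\ell\hat\Pi^{(\ell)}H\Big)\le\operatorname{tr}\exp\{rn\,\Pi(\psi(H))\}.$$

Take $H=uG$ with $u=2x/(5\sigma^2+10bx)$, so that $ub\le1/5$. Then
$$\mathbb P(\lambda_{\max}(\hat\Pi G)\ge x)\le d\exp\{-rn(ux-\tfrac54u^2\sigma^2)\}\le d\exp(-rn\,ux/2).$$
Since $rn\ge M/8$, Theorem 7 follows.

For the corollary, take $\pi_t$ uniform, so that $M=(\tilde N-1)N$. Put
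$$F(i_{0:t})=Ne_{i_t}e_{i_0}^{\mathsf T},\qquad\tilde F=\begin{pmatrix}0&F\\F^{\mathsf T}&0\end{pmatrix},\qquad G=\tilde F-\Pi\tilde F .$$
The two matrix products are $\hat\Pi F$ and $\Pi F$, and the norm of their difference is $\lambda_{\max}(\hat\Pi G)$. Both $i_0$ and $i_t$ are uniform under $\Pi$, so $\Pi(G^2)\preceq\Pi(\tilde F^2)=N\,\mathrm{Id}$. Also $\|G\|\le2N$. Apply Theorem 7 with $d=2N$, $\sigma^2=N$ and $b=2N$. ∎

### A.6. Proof of Theorem 9

Under Assumption 1, $\operatorname{Var}(\hat\lambda g)\le(1-\alpha/2)\operatorname{Var}_\lambda g$. Section A.2 applies with $\theta=1-\alpha/2$. Since $(1-\theta)/\theta\ge\alpha/3$, it gives (3.2).

For (3.3), take $\psi$ as in Section A.3, now on $I=\{u:me^{u/m}\le\gamma\}$ with $\gamma=\alpha/3$. Let $V,V'$ be independent copies of $me^{g(J)/m}\in(0,\gamma]$, where $J\sim\lambda$. The function $e^\psi$ is convex. On the second component of the mixture we therefore have $\mathbb Ee^{\psi(\hat\lambda g)}\le\lambda(e^{\psi(g)})$. Hence (A.2) follows from
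$$(1-\alpha)\,\mathbb Ee^V+\alpha\,\mathbb Ee^{\sqrt{VV'}}\le e^{\mathbb EV}. \tag{A.7}$$

Put $w=\operatorname{Var}\sqrt V$. Then
$$\operatorname{Var}V\le4\gamma w,\qquad\mathbb E\sqrt{VV'}=\mathbb EV-w\ge0,\qquad\operatorname{Var}\sqrt{VV'}\le2\gamma w .$$
By Taylor's formula, any $Y\in[0,\gamma]$ satisfies $\mathbb Ee^Y\le e^{\mathbb EY}+\frac12e^\gamma\operatorname{Var}Y$. Moreover, $e^{\mathbb EV-w}\le e^{\mathbb EV}-w$. The left side of (A.7) is thus at most
$$e^{\mathbb EV}+w\,(2\gamma e^\gamma-\alpha).$$
The last bracket is negative because $\frac23e^{1/3}<1$. Lemma 10 now gives (3.3), and Corollary 4(i) follows as before. ∎

## Appendix B. Technical results

**Fact B.1** ([2, Chapter I]). *For a Galton–Watson process with Poisson offspring of mean $\tilde N>1$, the limit $W=\lim Z_n/\tilde N^n$ exists almost surely and in $L^2$. It satisfies $\mathbb EW=1$ and $\mathbb P(W=0)=\eta$, where the extinction probability $\eta$ is the root in $(0,1)$ of $\eta=e^{\tilde N(\eta-1)}$. Its Laplace transform satisfies*
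$$L(\tilde Nu)=\exp\{\tilde N(L(u)-1)\},\qquad u\ge0. \tag{B.1}$$

**Fact B.2** ([18, Sections 2 and 3]). *On symmetric matrices, $A\mapsto\operatorname{tr}e^A$ is convex and monotone. For a fixed symmetric $B$ and independent bounded symmetric random matrices $X_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(B+\sum_i\log\mathbb Ee^{X_i}\Big).$$

If $\mathbb EX_i=0$ and $\|X_i\|\le1$, then $\log\mathbb Ee^{X_i}\preceq\mathbb EX_i^2$. This follows from $e^x\le1+x+x^2$ on $[-1,1]$ and $\log A\preceq A-\mathrm{Id}$.

## References

1. A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. *Proc. FOCS*, 2023.
2. K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.
3. M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91, 2013.
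4. P. Bunch and S. Godsill. Improved particle approximations to the joint smoothing distribution using Markov chain Monte Carlo. *IEEE Trans. Signal Process.* 61, 2013.
5. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12, 1984.
6. G. Cardoso, Y. Janati El Idrissi, S. Le Corff, É. Moulines and J. Olsson. State and parameter learning with PaRIS particle Gibbs. arXiv:2301.00900, 2023.
7. J. T. Chang. Recent common ancestors of all present-day individuals. *Adv. Appl. Probab.* 31, 1999.
8. H.-D. Dau and N. Chopin. On backward smoothing algorithms. *Ann. Statist.* 51, 2023. arXiv:2207.00976.
9. P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM M2AN* 44, 2010.
10. B. Derrida, S. C. Manrubia and D. H. Zanette. Statistical properties of genealogical trees. *Phys. Rev. Lett.* 82, 1999.
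11. R. Douc, A. Garivier, E. Moulines and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* 21, 2011.
12. P. Gloaguen, S. Le Corff and J. Olsson. A pseudo-marginal sequential Monte Carlo online smoothing algorithm. *Bernoulli* 28, 2022.
13. S. J. Godsill, A. Doucet and M. West. Monte Carlo smoothing for nonlinear time series. *J. Amer. Statist. Assoc.* 99, 2004.
14. D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.* 22, 2022.
15. A. Mastrototaro, J. Olsson and J. Alenlöv. Fast and numerically stable particle-based online additive smoothing: the AdaSmooth algorithm. *J. Amer. Statist. Assoc.* 119, 2024.
16. A. Müller and M. Scarsini. Archimedean copulae and positive dependence. *J. Multivariate Anal.* 93, 2005.
17.J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* 23, 2017. arXiv:1412.7550.
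18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
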